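# The fastest convergence rates of the multivariate weighted log-normal kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how fast the mean integrated squared error (MISE) of the $d$-variate weighted log-normal (LN) kernel estimator can tend to zero at a single density. The weights, the correlation and the ratios of the smoothing parameters are fixed, and the overall smoothing parameter is chosen optimally. For every $d\ge2$, the usual order $n^{-4/(d+4)}$ is beaten for suitable weights and densities. Among densities that are continuously differentiable up to the boundary and vanish at infinity, the fastest order is exactly $n^{-6/(d+6)}$. Among all densities, it is exactly $n^{-3/4}$ for $d=2$ and exactly $n^{-8/(d+8)}$ for $d\ge5$. For $d=3,4$, it is $n^{-8/(d+8)}$ up to a logarithmic factor.

Keywords: asymmetric kernel; weighted log-normal kernel; lower bound; saturation; superefficiency

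MSC: 62G07; 62G20

## 1. Introduction

It is a classical principle, going back to Rosenblatt (1956), that a non-negative convolution kernel cannot give a MISE of smaller order than $n^{-4/(d+4)}$. For a spherically symmetric kernel, the leading bias is a multiple of the Laplacian of the density, and no density on $\mathbb R^d$ is harmonic. Terrell and Scott (1992) and Sain and Scott (2002) showed that local bandwidths can cancel the bias at individual points. Chacón et al. (2007) characterized the signed kernels whose MISE has order $n^{-1}$ at some density.

For non-negative data, Chen (2000) introduced gamma kernels, and Bouezmarni and Rombouts (2010) studied their products. Igarashi (2016a) added a weight parameter to the LN kernel. Igarashi (2016b) gave a $d$-variate version, with one weight for each coordinate and a correlation parameter. He obtained an optimal asymptotic MISE of order $n^{-4/(d+4)}$, under the proviso that the leading bias is not identically zero. The order $n^{-8/(d+8)}$ has been reached by multiplicative bias correction, which modifies the estimator and uses four derivatives (Funke and Kawka (2015), Igarashi and Kakizawa (2020)). Lower bounds for beta, Dirichlet and gamma kernel estimators were proved by Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026). These concern the worst density in a class, so they do not limit the rate at a given density.

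In this paper, we show that Igarashi's proviso can fail whenever $d\ge2$, and we determine how much the uncorrected estimator can then gain. Section 2 gives lower bounds that hold at each individual density. Section 3 constructs densities that attain them, up to a logarithm in two cases. The proofs are in the Appendix.

## 2. Lower bounds for the multivariate weighted LN kernel estimator

Write $\Omega=(0,\infty)^d$ and $|x|=\sum_j|x_j|$. The assumptions A1 and A2 are always in force. The others are used only where stated.

- A1. $X_1,\dots,X_n$ are independent, with a common density $f$ on $[0,\infty)^d$.
- A2. The smoothing parameters are $b_j=c_jb$, where $b>0$ is non-random. The constants $c_j>0$, the weights $\nu_j\in\mathbb R$ and the correlation $\rho\in(-1/(d-1),1)$ do not depend on $n$ or $b$. They may depend on $f$.
- A3. $f\in C^1([0,\infty)^d)$, and $f(x)\to0$ as $|x|\to\infty$.
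- A4. $f\in C^2([0,\infty)^d)$, and its derivatives of order $0,1,2$ are bounded.
- A5($p$). $f\in C^3([0,\infty)^d)$, and its derivatives of order $0,\dots,3$ are $O((1+|x|)^{-p})$.

Note that A4 implies A3. We call the three assumptions on $f$ in Theorem 2 of Igarashi (2016b) *Igarashi's conditions*. They imply A4, and they follow from A5($p$) when $p$ is large enough.

Let $R$ be the matrix with unit diagonal and all other entries $\rho$, and let $Z\sim N(0,R)$. For $x\in[0,\infty)^d$, put

$$Y_j=(x_j+b_j)\exp(\nu_j\sigma_j^2+\sigma_jZ_j),\qquad \sigma_j^2=\log\Big(1+\frac{b_j}{x_j+b_j}\Big).$$

If $K_b(x,\cdot)$ denotes the density of $Y$, the weighted LN kernel estimator is

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i).\tag{1}$$

Put $\alpha_j=\nu_j+3/2$, $a_{jk}=(c_jc_k)^{1/2}R_{jk}$, $A=(a_{jk})$ and

$$L=\frac12\sum_{j,k}a_{jk}(x_jx_k)^{1/2}\partial_j\partial_k+\sum_jc_j\alpha_j\partial_j .$$

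Under his conditions, Igarashi (2016b) obtained the asymptotic MISE

$$b^2\int(Lf)^2dx+\frac{n^{-1}b^{-d/2}}{\{(4\pi)^d\det A\}^{1/2}}\int f(x)\prod_jx_j^{-1/2}dx.\tag{2}$$

His proviso is $Lf\not\equiv0$. We study the exact quantity

$$\Phi_n(f)=\inf_{b>0}\int_\Omega E[\{\hat f_b(x)-f(x)\}^2]\,dx .$$

**Theorem 1** *Under assumptions A1 and A2, we have $\liminf_{n\to\infty}n^r\Phi_n(f)>0$ in each of the following cases.*

*(i) $r=8/(d+8)$, and $f$ is any density.*

*(ii) $r=6/(d+6)$, and A3 holds.*

*(iii) $r=3/4$, $d=2$, and $f$ is any density.*

*(iv) $r=4/(d+4)$, and $Lf\neq0$ as a distribution on $\Omega$. The last condition is automatic if $d=1$. It is also automatic under A4 if $\rho\ne0$, or $\min_j\nu_j\ge-1$, or $\max_j\nu_j\le-1$.*

By (iv), the proviso can be dropped from Igarashi's theorem for all non-product kernels and for all equal weights. Under his conditions, a faster rate requires a product kernel with weights on both sides of $-1$.

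## 3. Densities with faster rates

Fix integers $1\le m<d$ and $\ell\ge4$, and a real number $\lambda>d$. Let $G_1,\dots,G_m$ be independent gamma variables with shape $\ell$ and scale 1. Define

$$f(x)=C_0\,E\Big[(1+T)^{-\lambda}\exp\Big(-\frac{x_{m+1}+\dots+x_d}{1+T}\Big)\Big],\qquad T=\max_{j\le m}\frac{x_j}{G_j},\tag{3}$$

where $C_0^{-1}=m\ell^m\,\mathrm B(m,\lambda-d)$ and $\mathrm B$ is the beta function. In the estimator (1), take

$$\rho=0,\quad c_j=1,\quad \nu_j=-1-\frac\ell2\ \ (j\le m),\quad \nu_j=\frac{\lambda}{2(d-m)}-\frac32\ \ (j>m).\tag{4}$$

**Theorem 2** *The function (3) is a Lipschitz density. With the parameters (4), it satisfies $Lf=0$ on $\Omega$, and the following statements hold.*

*(i) If $m=1$ and $d\ge2$, then A5($\lambda$) holds and $\Phi_n(f)\asymp n^{-6/(d+6)}$.*

*(ii) If $m=2$, $d\ge3$ and $\lambda=4(d-2)$, then $\Phi_n(f)=O(n^{-8/(d+8)}(\log n)^{d/(d+8)})$.*

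*(iii) If $m=3$, $d\ge5$ and $\lambda=4(d-3)$, then $\Phi_n(f)\asymp n^{-8/(d+8)}$.*

*The upper bounds are achieved by $b=n^{-2/(d+6)}$, $(n\log n)^{-2/(d+8)}$ and $n^{-2/(d+8)}$, respectively.*

The construction has a probabilistic origin. For $\rho=0$, the operator $L$ generates independent squared Bessel processes. After a change of time scale, $x_j/G_j$ has the law of the time at which the $j$th process reaches zero (see Göing-Jaeschke and Yor (2003)). For $m=1$, (3) is an extension formula of the type in Molchanov and Ostrovskii (1969) and Stinga and Torrea (2010). Taking the last of several such times moves the boundary bias from a face to a set of codimension $m$, where it contributes less to the MISE.

Table 1 combines Theorems 1 and 2 with (2).

Table 1: The fastest order of $\Phi_n(f)$ over the densities and the fixed parameters.

| $d$ | under Igarashi's conditions | all densities |
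|---|---|---|
| $1$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $2$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $3,4$ | $n^{-6/(d+6)}$ | $n^{-8/(d+8)}$, within a factor $(\log n)^{d/(d+8)}$ |
| $\ge5$ | $n^{-6/(d+6)}$ | $n^{-8/(d+8)}$ |

We note three consequences.

First, for $d\ge3$, the estimator converges faster at certain Lipschitz densities than it can at any density satisfying A3.

Secondly, the examples can be close to a familiar density. Let $m=1$ and $\ell=\lambda\to\infty$. Then $C_0\to1$ and $G_1/\lambda\to1$ in probability, so $f\to e^{-|x|}$ pointwise, and in $L^1$ by Scheffé's lemma. For $d=2$, the limit is the test density (B) of Igarashi (2016b).

Thirdly, the gain from the weights is unbounded even when the proviso holds. Take $f$ as in Theorem 2(i) with $\lambda$ large, and a density $g$ that satisfies Igarashi's conditions and $Lg\not\equiv0$. At $(1-\varepsilon)f+\varepsilon g$, the minimum of (2) is $O(\varepsilon^{2d/(d+4)})\,n^{-4/(d+4)}$. The product gamma kernel has the asymptotic MISE (2) with $\rho=0$ and all $\nu_j=-1/2$. By Theorem 1(iv), its constant stays away from zero as $\varepsilon\to0$.

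## 4. Conclusion

For fixed kernel parameters, the best exponent of the MISE at a single density is $4/5$ for $d=1$, $3/4$ for $d=2$, and $8/(d+8)$ for $d\ge3$. Under Igarashi's conditions it is $6/(d+6)$ for every $d\ge2$. We have not decided whether a logarithmic factor is necessary for $d=3,4$. The faster rates use weights matched to the density, and they are not minimax statements. Data-driven parameters, and weights, correlations or ratios $c_j$ that vary with $n$, are not treated.

## Appendix. Proofs of Theorems 1 and 2

Put $P_bg(x)=E[g(Y)]$ and $ISB(b)=\int_\Omega(P_bf-f)^2dx$. The letter $C$ denotes positive constants that do not depend on $n$, $b$ or the variables. We use standard facts on the elliptic operator $L$: distributional solutions of $Lu=0$ in $\Omega$ are real analytic, and interior gradient estimates and the strong maximum principle hold. With $x=(x_1,x')$, we write

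$$L=c_1\big(\tfrac12x_1\partial_1^2+\alpha_1\partial_1\big)+x_1^{1/2}B\partial_1+L',\qquad B=\sum_{k>1}a_{1k}x_k^{1/2}\partial_k,\tag{A.1}$$

where $L'$ is the operator of the same form as $L$ in $x'$.

The definition of $Y$ gives

$$P_b[g(t\,\cdot)](x)=(P_{tb}g)(tx),\qquad C^{-1}e^{-|Z|}\le \frac{Y_j}{x_j+b}\le Ce^{|Z|}.\tag{A.2}$$

Let $z$ be the value of $Z$ at which $Y=s$. Then $K_b(x,s)$ is the normal density at $z$ divided by $\prod_js_j\sigma_j$. Since $\sigma_j^2\asymp b/(x_j+b)$,

$$K_b(x,s)\le Ce^{-|z|^2/C}\prod_j\{b(x_j+b)\}^{-1/2}.\tag{A.3}$$

Let $\mathcal E=\{|Z|\le\frac12\log(1/b)\}$. By (A.3), for $g\in L^1$ the complement of $\mathcal E$ contributes $O(b^k)$ to $P_bg$ as $b\to0$, uniformly in $x$ and for every $k$.

On a compact box in $\Omega$, $Y$ is a smooth function of $(x,b^{1/2}Z,b)$, and it equals $x$ when the last two arguments vanish. Hence $x\mapsto Y$ is a diffeomorphism on the box when $\mathcal E$ occurs and $b$ is small. For $\psi\in C_c^\infty(\Omega)$, a change of variables gives

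$$\int\psi(x)g(Y)\,dx=\int\psi_{b,Z}(s)g(s)\,ds.\tag{A.4}$$

Here $\psi_{b,Z}(s)$ is smooth in $(s,b^{1/2}Z,b)$, is supported in a fixed compact set, and equals $\psi(s)$ at $b=0$. The same holds for the variables $x'$ alone, because $(Y_2,\dots,Y_d)$ does not depend on $x_1$.

We need six lemmas.

**Lemma A.1** *If $k>0$ and $\liminf_{b\to0}b^{-k}ISB(b)>0$, then $\liminf_n n^{2k/(d+2k)}\Phi_n(f)>0$.*

**Proof** By (A.3), $g=P_bf$ is bounded and continuous on $[0,\infty)^d$ and vanishes at infinity. If $ISB(b)=0$, then $g=P_bg$. This is impossible at a maximum point of $g$, because $K_b>0$. By Fatou's lemma, $ISB$ is lower semicontinuous and $\liminf_{b\to\infty}ISB(b)\ge\int f^2>0$. Thus $\inf_{b\ge b_0}ISB(b)>0$ for every $b_0>0$, and only small $b$ matter.

Take a compact box $I\subset\Omega$ with $\int_If>0$. We may assume $\int_If^2<\infty$, since otherwise $ISB\equiv\infty$. For $x,s\in I$ with $|x-s|\le b^{1/2}$, the value $z$ is bounded, so $K_b(x,s)\ge C^{-1}b^{-d/2}$. Also, $\int_I(P_bf)^2\le C+2\,ISB(b)$. Hence, for $n\ge4$ and small $b$, the MISE is at least

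$$ISB(b)+n^{-1}\{C^{-1}b^{-d/2}-C-2\,ISB(b)\}\ge C^{-1}(b^k+n^{-1}b^{-d/2}).$$

Minimizing over $b$ gives the claim. □

**Lemma A.2** *There is a differential operator $M$ with smooth coefficients on $\Omega$ such that, for all $f\in L^1$ and $\psi\in C_c^\infty(\Omega)$,*

$$\langle P_bf-f,\psi\rangle=b\langle Lf,\psi\rangle+b^2\langle Mf,\psi\rangle+o(b^2).$$

*In the coordinates $y_j=2x_j^{1/2}$, with $\xi_j$ standing for $\partial/\partial y_j$, the principal symbol of $L$ is $\frac12\xi^\top A\xi$. The operator $N=M-\frac12L^2$ has order three and principal symbol $\frac12\sum_j\xi_j(A\xi)_j^2/y_j$.*

**Proof** Expand $\psi_{b,Z}$ in (A.4) in powers of $(b^{1/2}Z,b)$ and take expectations on $\mathcal E$. Odd moments vanish, so

$$\langle P_bf,\psi\rangle=\langle f,\psi+b\psi^{(1)}+b^2\psi^{(2)}\rangle+o(b^2),$$

with $\psi^{(1)},\psi^{(2)}\in C_c^\infty(\Omega)$ independent of $f$. It therefore suffices to identify the coefficients for $f\in C_c^\infty(\Omega)$. For such $f$, Taylor's formula in $y$ shows that they are given by differential operators of orders two and four.

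Put $U_j=c_j^{1/2}Z_j$, so that $U\sim N(0,A)$, and put $\eta_j=c_j(4\alpha_j-1)/(2y_j)$. Locally uniformly in $y$, and in every moment,

$$\Delta_j:=2Y_j^{1/2}-y_j=b^{1/2}U_j+b\Big(\eta_j+\frac{U_j^2-c_j}{2y_j}\Big)+O(b^{3/2}).$$

The coefficient of $b$ thus has the symbol $\frac12\xi^\top A\xi+\eta^\top\xi$, which is that of $L$. Since $E[(\xi^\top U)^2(U_j^2-c_j)]=2(A\xi)_j^2$, the coefficient of $b^2$ in $E[(\xi^\top\Delta)^4/24+(\xi^\top\Delta)^3/6]$ is

$$\tfrac18(\xi^\top A\xi)^2+\tfrac12(\xi^\top A\xi)(\eta^\top\xi)+\tfrac12\sum_j\xi_j(A\xi)_j^2/y_j .$$

The first two terms are exactly the terms of orders four and three in $\frac12L^2$. □

**Lemma A.3** *Let $d\ge2$ and $f\in C^1(\Omega)$, and suppose that $ISB(b)=o(b^3)$ along a sequence $b\to0$. Let either $w(t)=t^{-\beta}$ with $\beta>0$, or $w(t)\in\{1,\log(e/t)\}$ and $\nu_1\ne\pm1/2$. If $\partial_1f(t,\cdot)/w(t)$ converges to a distribution $\Lambda$ on $(0,\infty)^{d-1}$ as $t\to0$, then $\Lambda=0$.*

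**Proof** Set $\beta=0$ in the second case, and put $W(t)=\int_1^tr^{-\beta}dr$. When $x_1=b_1\kappa$, the variable $Y_\kappa^*=Y_1/b_1$ does not depend on $b$. Let $h(\kappa)=E[W(Y^*_\kappa)]-W(\kappa)$.

This function is not constant. For $\beta>0$, its first term is smooth at $\kappa=0$, whereas $W'$ is unbounded there. For $\beta=0$,

$$h(\kappa)=(\kappa+1)\Big(1+\frac1{\kappa+1}\Big)^{\nu_1+1/2}-\kappa=\alpha_1+\frac{\nu_1^2-1/4}{2\kappa}+O(\kappa^{-2})\quad(\kappa\to\infty).$$

So we can choose $\chi\in C_c^\infty(0,\infty)$ with $\int\chi=0$ and $\int\chi h\ne0$. For a test function $\psi(x')$, the Cauchy–Schwarz inequality gives, along the sequence,

$$J_b:=\iint\chi(\kappa)\psi(x')(P_bf-f)(b_1\kappa,x')\,d\kappa\,dx'=O(\{ISB(b)/b\}^{1/2})=o(b).$$

Now apply (A.4) in $x'$. Since $\int\chi=0$ and $\psi_{b,Z}$ does not depend on $\kappa$, we may subtract $f(b_1,\cdot)$ from both terms of the bias. This yields

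$$\frac{J_b}{b_1}=\int\chi(\kappa)\Big\{E\Big[1_{\mathcal E}\int_1^{Y^*_\kappa}\langle\partial_1f(b_1r,\cdot),\psi_{b,Z}\rangle dr\Big]-\int_1^\kappa\langle\partial_1f(b_1r,\cdot),\psi\rangle dr\Big\}d\kappa+O(b).$$

On $\mathcal E$ we have $b_1Y^*_\kappa\le Cb^{1/2}$, and $\psi_{b,Z}\to\psi$ uniformly with all derivatives. By the Banach–Steinhaus theorem, the distributions $\partial_1f(t,\cdot)/w(t)$, $0<t\le1$, are equicontinuous. Moreover, $w(b_1r)/w(b_1)$ tends to $r^{-\beta}$ and is at most $C(r+1/r)^C$. By dominated convergence,

$$J_b/\{b_1w(b_1)\}\to\langle\Lambda,\psi\rangle\textstyle\int\chi h .$$

Since $w(b_1)\ge1$, the limit is zero. □

**Lemma A.4** *Let $u\in C^1([0,\infty)^d)$ vanish at infinity and satisfy $Lu=0$ on $\Omega$. If $\partial_ju=0$ on $\{x_j=0\}$ for every $j$ with $\alpha_j<1/2$, then $u=0$.*

**Proof** We use induction on $d$. For $d=1$, the solutions are spanned by $1$ and $x^{1-2\alpha_1}$, or by $1$ and $\log x$ if $\alpha_1=1/2$. The claim follows.

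Let $d\ge2$, and suppose that $\alpha_1<1/2$. Test $Lu=0$ against $\psi(x')\chi_\delta(x_1)$, where $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$, $\chi\in C_c^\infty(0,\infty)$ and $\int\chi=1$. After at most one integration by parts, each term of (A.1) other than $L'$ pairs $\partial_1u$ with a function of bounded $L^1$ norm, supported where $x_1=O(\delta)$. These terms tend to zero as $\delta\to0$, so $L'u(0,\cdot)=0$. By induction, $u(0,\cdot)=0$. In the same way, $u$ vanishes on every face with $\alpha_j<1/2$.

Since $L\log x_j=c_j(\alpha_j-1/2)/x_j$, the function $u+\varepsilon\sum_{j:\alpha_j\ge1/2}\log(x_j/r)$ is a subsolution on $(0,r)^d$. By the maximum principle it is at most $\sup_{|x|\ge r}|u|$. Letting $\varepsilon\to0$ and then $r\to\infty$ gives $u\le0$. The same argument applies to $-u$. □

The next lemma is an elementary instance of the weak boundary expansions for degenerate elliptic operators (see Mazzeo (1991)).

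**Lemma A.5** *Let $d=2$, and let $w(t)$ be $t^{-2\alpha_1}$, $\log(e/t)$ or $1$ according as $\alpha_1>0$, $\alpha_1=0$ or $\alpha_1<0$. Suppose that $Lu=0$ on $\Omega$ and that $u$ is integrable on every $\Omega_r=(0,r)\times(1/r,r)$. Then $\Lambda u=\lim_{t\to0}\partial_1u(t,\cdot)/w(t)$ exists as a distribution on $(0,\infty)$. For each test function $\psi$, there are $C$ and $r$, independent of $u$, such that*

$$|\langle\Lambda u,\psi\rangle|\le C\int_{\Omega_r}|u|.$$

*If $\alpha_1\le0$, the distributional limit $u(0,\cdot)$ exists, and $\Lambda u$ equals $L'u(0,\cdot)$ times a non-zero constant.*

**Proof** Put $u(t)=u(t,\cdot)$ and $v(t)=\partial_1u(t,\cdot)$. In this proof, $O(t^{-p})$ means that the pairing with each $\psi$ is at most $Ct^{-p}\int_{\Omega_r}|u|$ in absolute value for $t\le1$, with $C$ and $r$ depending on $\psi$. The interior gradient estimate in the coordinates $y$, on discs of radius comparable to $y_1$, gives $u(1)=O(1)$ and $v(t)=O(t^{-5/2})$. By (A.1),

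$$t^{2\alpha_1}v(t)=v(1)+\int_t^1s^{2\alpha_1-1}g(s)\,ds,\qquad g(t)=\frac2{c_1}\{t^{1/2}Bv(t)+L'u(t)\}.\tag{A.5}$$

Suppose that $v(t)=O(t^{-p})$, and put $q=\max(p-1/2,0)$. Then $u(t)=O(t^{-q})$ and $g(t)=O(t^{-q})$. If $q<2\alpha_1$, the integral in (A.5) converges as $t\to0$, and we are done. Otherwise, (A.5) gives $v(t)=O(t^{-q-1/4})$, so $p$ can be replaced by $\max(p-1/4,1/4)$. Repeating this step, we either finish or reach $p=1/4$ and $q=0$. This settles the case $\alpha_1>0$.

If $\alpha_1\le0$, the bound $v(t)=O(t^{-1/4})$ shows that $u(0)$ exists and that $g(t)\to g(0)=2L'u(0)/c_1$. Then (A.5) gives $\Lambda u=g(0)$ for $\alpha_1=0$, and $\Lambda u=-g(0)/(2\alpha_1)$ for $\alpha_1<0$. □

**Lemma A.6** *Let $d=1$ and $c_1=1$, and omit the coordinate index. Let $g$ be smooth on $[0,\infty)$ and rapidly decreasing with all its derivatives. Suppose that $u(t,x)=t^{-p}g(x/t)$ solves $\partial_tu=2Lu$. Then, for $0<b\le t$ and $x\ge0$,*

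$$|P_b[u(t,\cdot)](x)-u(t+b/2,x)|\le Ct^{-p}\Big(1+\frac xt\Big)^{-2}\Big\{\frac{b^2}{t^2}+\frac{\delta b^2}{t(x+b)}\Big\},$$

*where $\delta=0$ if $g'(0)=0$ or $\nu=1/2$, and $\delta=1$ otherwise.*

**Proof** By (A.2), we may take $t=1$. Put $\varepsilon=b/(x+b)$. Since $E[Y^k]=(x+b)^k(1+\varepsilon)^{k\nu+k^2/2}$, we have $E[(Y-x)^k]=(x+b)^k\mu_k(\varepsilon)$ with $\mu_k$ smooth on $[0,1]$. Explicitly,

$$\mu_1=(1+\varepsilon)^{\nu+1/2}-1+\varepsilon=\alpha\varepsilon+O(\varepsilon^2),\qquad\mu_2=\varepsilon+O(\varepsilon^2).$$

The remainder in $\mu_1$ is zero for $\nu=1/2$. The definition of $Y$ gives $\mu_k=O(\varepsilon^{k/2})$, so $\mu_3=O(\varepsilon^2)$ by smoothness.

Expand $g(Y)$ to third order about $x$. By (A.2), the rapid decrease of $g^{(4)}$, the bound on $\mu_8$ and the Cauchy–Schwarz inequality, the expected remainder is $O(b^2(1+x)^{-2})$. Hence

$$|P_bg-g-bLg|\le Cb^2(1+x)^{-2}+Cb^2|g'(x)|/(x+b).$$

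The last term is absent if $\nu=1/2$, and it is absorbed in the first if $g'(0)=0$. Finally, Taylor's formula in $t$ gives $u(1+b/2,\cdot)=g+bLg+O(b^2(1+x)^{-2})$. □

**Proof of Theorem 1(i)** By Lemma A.1, it suffices to exclude $ISB(b)=o(b^4)$ along a sequence $b\to0$. In that case, Lemma A.2 shows that $f$ belongs to

$$\mathcal S=\{u\in L^1(\Omega):Lu=Mu=0\}.$$

We first prove that $\mathcal S$ has finite dimension. We use the classical criterion that the symbols of the equations have no common non-zero complex root (see Spencer (1969)), and include the argument.

Work in the coordinates $y$. Put $N_0=N$ and $N_{k+1}=LN_k-N_kL$. Every $N_k$ annihilates $\mathcal S$. The principal part of $L$ has constant coefficients, so commutation with $L$ acts on principal symbols as $\sum_j(A\xi)_j\,\partial/\partial y_j$. Thus $N_k$ has order $k+3$, and its principal symbol at $y^0=(1,\dots,1)$ is $(-1)^kk!/2$ times

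$$p_k(\xi)=\sum_j\xi_j(A\xi)_j^{k+2}.$$

Suppose that all the $p_k$ vanish at $\xi\in\mathbb C^d$, and put $z=A\xi$. Then $\sum_j\xi_jz_j^2\pi(z_j)=0$ for every polynomial $\pi$. By interpolation, choose $\pi$ with $z_j^2\pi(z_j)=\bar z_j$ for all $j$. This gives $\xi^\top A\bar\xi=0$, so $\xi=0$ because $A$ is positive definite.

By Hilbert's Nullstellensatz, there is an integer $k_0$ such that every monomial $\xi^\gamma$ with $|\gamma|\ge k_0$ is a finite sum $\sum_kq_kp_k$, with $q_k$ homogeneous of degree $|\gamma|-k-3$. For $u\in\mathcal S$, the identity $\sum_kq_k(\partial)N_ku=0$ expresses $\partial^\gamma u(y^0)$ linearly in terms of derivatives of lower order at $y^0$. Since $u$ is analytic, it is determined by its derivatives of order less than $k_0$ at $y^0$. Hence $\dim\mathcal S<\infty$.

By (A.2), $\mathcal S$ is invariant under dilations. The densities $t^df(t\,\cdot)$ therefore lie on the unit sphere of $\mathcal S$, which is compact in $L^1$. But their mass on every compact subset of $\Omega$ tends to zero as $t\to\infty$. Any limit point would then be zero, a contradiction. □

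**Proof of Theorem 1(ii)** The case $d=1$ follows from (iv). Let $d\ge2$, and suppose that $ISB(b)=o(b^3)$ along a sequence. Lemma A.2 gives $Lf=0$. For every $j$ with $\alpha_j<1/2$, Lemma A.3 with $w=1$ gives $\partial_jf=0$ on $\{x_j=0\}$. Lemma A.4 then gives $f=0$, which is impossible. Apply Lemma A.1 with $k=3$. □

**Proof of Theorem 1(iii)** Suppose again that $ISB(b)=o(b^3)$ along a sequence. Then $Lf=0$, so $f$ is smooth and positive on $\Omega$. It is square integrable near the origin, since $P_bf$ is bounded. Lemmas A.5 and A.3 give $\Lambda f=0$; note that $\alpha_1\le0$ implies $\nu_1\ne\pm1/2$.

*Step 1: homogeneous solutions.* For $1<\zeta<2$, put

$$F_\zeta(x)=\int_0^\infty f(tx)t^{\zeta-1}dt .$$

By Fubini's theorem, $\int_{\Omega_r}F_\zeta\le C\int f(x)|x|^{\zeta-2}dx$. This is finite, by the Cauchy–Schwarz inequality near the origin. So $F_\zeta$ is a positive solution of $LF=0$, homogeneous of degree $-\zeta$. Since $\Lambda[f(t\,\cdot)]=0$ for all $t$, the bound in Lemma A.5 gives $\Lambda F_\zeta=0$.

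*Step 2: behaviour at the boundary.* Write $F_\zeta=x_2^{-\zeta}H_\zeta(\theta)$ with $\theta=x_1/x_2$. Put $D=\theta\,d/d\theta$ and $e_j=1-2\alpha_j$. Then $H=H_\zeta$ solves

$$c_1D(D-e_1)H-2a_{12}\theta^{1/2}D(D+\zeta)H+c_2\theta(D+\zeta)(D+\zeta+e_2)H=0.\tag{A.6}$$

The leading coefficient is positive for $\theta>0$. In the variable $\theta^{1/2}$, the origin is a regular singular point, with leading powers $\theta^0$ and $\theta^{e_1}$. The Wronskian of two independent solutions, with respect to $\theta$, is asymptotic to a non-zero multiple of $\theta^{-2\alpha_1}$.

We claim that, for $\zeta\ne-e_2$, $H_\zeta$ is near zero a positive multiple of a convergent series

$$\begin{cases}1+g_2\theta+g_3\theta^{3/2}+\cdots,&\alpha_1>0,\\ \theta^{e_1}(1+g_1\theta^{1/2}+\cdots),&\alpha_1\le0.\end{cases}\tag{A.7}$$

If $\alpha_1>0$, then $e_1<1$, and the Frobenius recursion gives a solution of the first form. For any solution $H$ independent of it, the Wronskian shows that $\theta^{2\alpha_1}H'(\theta)$ has a non-zero limit. This is excluded by $\Lambda F_\zeta=0$.

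If $\alpha_1\le0$, then $e_1\ge1$, so $H_\zeta(0+)$ exists. By Lemma A.5,

$$0=L'\{H_\zeta(0+)x_2^{-\zeta}\}=\tfrac12c_2\zeta(\zeta+e_2)H_\zeta(0+)x_2^{-\zeta-1}.$$

Hence $H_\zeta(0+)=0$, which gives the second form.

*Step 3: a concavity argument.* Choose $\zeta$ and $\varepsilon>0$ so that $\zeta$ and $\zeta\pm\varepsilon$ lie in $(1,2)\setminus\{-e_1,-e_2\}$. Put $F^*=(F_{\zeta+\varepsilon}F_{\zeta-\varepsilon})^{1/2}$ and $l=\log(F_{\zeta+\varepsilon}/F_{\zeta-\varepsilon})$. Differentiation gives

$$LF^*=-\frac{F^*}8\sum_{j,k}a_{jk}(x_jx_k)^{1/2}\partial_jl\,\partial_kl<0 .$$

The inequality is strict because $\sum_jx_j\partial_jl=-2\varepsilon$.

Let $\tilde F$ be a solution of $LF=0$ that is homogeneous of degree $-\zeta$ and independent of $F_\zeta$. The ratios $\varphi=F^*/F_\zeta$ and $S=\tilde F/F_\zeta$ depend only on $\theta$. The derivative $S'$ is the Wronskian divided by $H_\zeta^2$, so it never vanishes. On functions of $\theta$, the second-order operator $\phi\mapsto L(F_\zeta\phi)$ annihilates $1$ and $S$, so it is a positive function times $d^2/dS^2$. Thus $d\varphi/dS$ is strictly monotone in $\theta\in(0,\infty)$.

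Now let $\theta\to0$ and use (A.7). If $\alpha_1>0$, then $\varphi'=O(1)$ and $|S'|\asymp\theta^{-2\alpha_1}$. If $\alpha_1\le0$, then $\varphi'=O(\theta^{-1/2})$ and $|S'|\asymp\theta^{-1-e_1}$. In both cases $d\varphi/dS\to0$. Exchanging the two coordinates shows that $d\varphi/dS\to0$ also as $\theta\to\infty$. This contradicts strict monotonicity. Apply Lemma A.1 with $k=3$. □

**Proof of Theorem 1(iv)** If $Lf\ne0$, Lemma A.2 gives $\liminf b^{-2}ISB(b)>0$, and Lemma A.1 applies. It remains to exclude $Lf=0$ in the listed cases.

For $d=1$, none of the non-zero solutions listed in the proof of Lemma A.4 is integrable. Let $d\ge2$, and assume A4 and $Lf=0$. Then $f$ and its gradient vanish at infinity. If $\min_j\nu_j\ge-1$, Lemma A.4 gives $f=0$ directly.

Let $\rho\ne0$. Integrate $Lf=0$ against a test function $\psi(x')$ at fixed $x_1$, and subtract the same identity at $x_1=0$. By (A.1), this gives $x_1^{1/2}\langle B\partial_1f(x_1,\cdot),\psi\rangle=O(x_1)$. Hence $B\partial_1f(0,\cdot)=0$. Every integral curve of $B/\rho$ tends to infinity, so $\partial_1f(0,\cdot)=0$. The same holds on every face, and Lemma A.4 gives $f=0$.

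Finally, let $\rho=0$ and $\max_j\alpha_j\le1/2$. Put $\psi=x_1\chi(|x|/r)$, where $\chi\ge0$ is smooth, compactly supported and equal to 1 near zero. Integration by parts gives

$$0=\int f\sum_jc_j\{\tfrac12x_j\partial_j^2\psi+(1-\alpha_j)\partial_j\psi\}\,dx+\sum_jc_j(\tfrac12-\alpha_j)\int_{\{x_j=0\}}f\psi .$$

The second term is non-negative. By dominated convergence, the first tends to $c_1(1-\alpha_1)>0$ as $r\to\infty$. This is a contradiction. □

**Proof of Theorem 2** Put $\tau=1+t$ and $V(t,x)=\tau^{-\lambda}\exp(-\sum_{j>m}x_j/\tau)$, so that $f=C_0E[V(T,x)]$. Integrating first in $x_{m+1},\dots,x_d$ and then substituting $x_j=G_jt_j$, we obtain

$$\int f\,dx=C_0\ell^m\int_0^\infty mt^{m-1}\tau^{d-m-\lambda}dt=1 .$$

The function $V$ and all its derivatives are $O((\tau+\sum_{j>m}x_j)^{-\lambda})$. Also,

$$1+|x|\le\Big(1+\sum_{j\le m}G_j\Big)\Big(1+T+\sum_{j>m}x_j\Big).$$

The $G_j$ have all positive moments, and $E[G_j^{-3}]<\infty$. Hence $f$ is Lipschitz and $f\le C(1+|x|)^{-\lambda}$. For $m=1$, differentiation under the expectation gives A5($\lambda$).

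*The variance.* By (A.2), $P_bf\le C(1+|x|)^{-\lambda}$. By (A.3), the integrated variance is at most

$$n^{-1}\int\sup_sK_b(x,s)\,P_bf(x)\,dx\le Cn^{-1}b^{-d/2}.\tag{A.8}$$

*The bias.* Let $b\le1/2$ and $Q(r)=P(G_1>r)$. Since $V(T,x)=-\int_T^\infty\partial_tV\,dt$,

$$f=C_0\int_0^\infty U_t\,dt,\qquad U_t(x)=-\partial_tV(t,x)\prod_{j\le m}Q(x_j/t).$$

For $j\le m$, we have $2\alpha_j=1-\ell$ and $rQ''=(\ell-1-r)Q'$. Hence $Q(x_j/t)$ solves

$$\partial_tu=x_j\partial_j^2u+2\alpha_j\partial_ju .$$

For $j>m$, the function $\tau^{-2\alpha_j}e^{-x_j/\tau}$ and its $t$-derivative solve the same equation, and $\sum_{j>m}2\alpha_j=\lambda$.

Thus $U_t$ is a sum of $d-m$ products of univariate functions of the kind in Lemma A.6. The time variable is $t$ for $j\le m$ and $\tau$ for $j>m$. In each product, the powers of $\tau$ multiply to $\tau^{-\lambda-1}$. We have $Q'(0)=0$, and in cases (ii) and (iii) we have $\nu_j=1/2$ for $j>m$.

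A shift of the integration variable gives

$$P_bf-f=C_0\int_0^\infty h_t\,dt,\qquad h_t=P_bU_t-U_{t+b/2}-1_{\{t<b/2\}}U_t .$$

Put

$$\omega_t(x)=\tau^{-\lambda-1}\prod_{j\le m}\Big(1+\frac{x_j}{t+b}\Big)^{-2}\prod_{j>m}\Big(1+\frac{x_j}\tau\Big)^{-2}.$$

Since $\rho=0$, $P_b$ acts on each factor separately. For $t\ge b$, we replace the factors one at a time and use Lemma A.6. This gives

$$|h_t(x)|\le C\omega_t(x)\Big\{\frac{b^2}{(t+b)^2}+\delta\sum_{j>m}\frac{b^2}{x_j+b}\Big\},\tag{A.9}$$

where $\delta=0$ in cases (ii) and (iii), and $\delta=1$ otherwise. For $t<b$, we bound $Q(x_j/t)$ and $Q(x_j/(t+b/2))$ by $Q(x_j/(2b))$. Then, by (A.2), each of the three terms of $h_t$ is at most $C\omega_t$ in absolute value. So (A.9) holds for all $t>0$.

Now $\omega_{t'}\le1$ and $\int\omega_t\,dx=(t+b)^m\tau^{d-m-\lambda-1}$. Expanding the square and using symmetry in $(t,t')$, we get

$$\Big\|\int_0^\infty\frac{b^2\omega_t}{(t+b)^2}dt\Big\|_2^2=2b^4\int_0^\infty\!\!\int_t^\infty\frac{\int\omega_t\omega_{t'}\,dx}{(t+b)^2(t'+b)^2}\,dt'dt\le2b^4\int_0^\infty(t+b)^{m-3}\tau^{d-m-\lambda-1}dt .$$

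The right side is $O(b^3)$ for $m=1$, $O(b^4\log(1/b))$ for $m=2$, and $O(b^4)$ for $m\ge3$. For the remaining terms of (A.9),

$$\Big\|\frac{b^2\omega_t}{x_j+b}\Big\|_2\le Cb^{3/2}\tau^{(d-1)/2-\lambda-1},$$

which is integrable in $t$.

Therefore $ISB(b)=O(b^3)$ for all the densities (3), and Lemma A.2 gives $Lf=0$. Moreover, $ISB(b)=O(b^4\log(1/b))$ in case (ii), and $ISB(b)=O(b^4)$ in case (iii). With (A.8) and the stated choices of $b$, this proves the upper bounds. The lower bounds in (i) and (iii) follow from Theorem 1(ii) and Theorem 1(i), respectively. □

## References

- Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023) "Minimax properties of Dirichlet kernel density estimators", *Journal of Multivariate Analysis*, 195, 105158.
- Bertin, K. and Klutchnikoff, N. (2011) "Minimax properties of beta kernel estimators", *Journal of Statistical Planning and Inference*, 141, 2287–2297.
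- Bouezmarni, T. and Rombouts, J. V. K. (2010) "Nonparametric density estimation for multivariate bounded data", *Journal of Statistical Planning and Inference*, 140, 139–152.
- Chacón, J. E., Montanero, J. and Nogales, A. G. (2007) "A note on kernel density estimation at a parametric rate", *Journal of Nonparametric Statistics*, 19, 13–21.
- Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.
- Funke, B. and Kawka, R. (2015) "Nonparametric density estimation for multivariate bounded data using two non-negative multiplicative bias correction methods", *Computational Statistics and Data Analysis*, 92, 148–162.
- Göing-Jaeschke, A. and Yor, M. (2003) "A survey and some generalizations of Bessel processes", *Bernoulli*, 9, 313–349.
- Igarashi, G. (2016a) "Weighted log-normal kernel density estimation", *Communications in Statistics - Theory and Methods*, 45, 6670–6687.
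- Igarashi, G. (2016b) "Multivariate density estimation using a multivariate weighted log-normal kernel", Discussion Paper No. 1340, Department of Policy and Planning Sciences, University of Tsukuba.
- Igarashi, G. and Kakizawa, Y. (2020) "Multiplicative bias correction for asymmetric kernel density estimators revisited", *Computational Statistics and Data Analysis*, 141, 40–61.
- Mazzeo, R. (1991) "Elliptic theory of differential edge operators I", *Communications in Partial Differential Equations*, 16, 1615–1664.
- Molchanov, S. A. and Ostrovskii, E. (1969) "Symmetric stable processes as traces of degenerate diffusion processes", *Theory of Probability and Its Applications*, 14, 128–131.
- Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.
- Rosenblatt, M. (1956) "Remarks on some nonparametric estimates of a density function", *The Annals of Mathematical Statistics*, 27, 832–837.
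- Sain, S. R. and Scott, D. W. (2002) "Zero-bias locally adaptive density estimators", *Scandinavian Journal of Statistics*, 29, 441–460.
- Spencer, D. C. (1969) "Overdetermined systems of linear partial differential equations", *Bulletin of the American Mathematical Society*, 75, 179–239.
- Stinga, P. R. and Torrea, J. L. (2010) "Extension problem and Harnack's inequality for some fractional operators", *Communications in Partial Differential Equations*, 35, 2092–2122.
- Terrell, G. R. and Scott, D. W. (1992) "Variable kernel density estimation", *The Annals of Statistics*, 20, 1236–1265.
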